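# When Increasing $l$ Suffices: $l$-Complete Approximations of Bounded Convex and of Exponentially Forgetting Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether controller synthesis on strongest asynchronous $l$-complete approximations succeeds for some $l$ when the plant admits a controller. We first consider plants whose state set is convex with diameter at most $D$ and whose transitions are convex for each external symbol. These include switched linear plants with convex disturbance sets and quantizer cells on a bounded operating region, stable or not. We show that (i) every signal of the approximation is generated by the plant under an additional disturbance of size $D/(l+1)$, so every controller which tolerates this disturbance works on the approximation, in any state dimension, and (ii) the least $l$ for which a behavior is $l$-complete equals the reciprocal of the best relative robustness margin of its convex realizations. We then consider disturbance-free nonlinear plants with finitely many inputs and threshold sensors which forget their initial state exponentially fast. We show that (iii) if each threshold avoids a set of Hausdorff dimension zero, then every enforceable regular safety specification can be enforced on some $l$-complete approximation, with no robustness assumption.

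## I. Introduction

Many plants can only be accessed through finitely many actuator commands and sensor readings. Supervisory control theory [1] applies to such a plant once it has been replaced by a finite state abstraction. A controller for a sound abstraction also works for the plant. If synthesis fails, however, the designer does not know whether the specification is infeasible or the abstraction too coarse.

Moor and Raisch [2], [3] introduced $l$-complete approximations for this setting, and Schmuck and Raisch [4] developed their asynchronous version. These abstractions record the strings of $l+1$ symbols which the plant can produce. They are refined by increasing $l$, with sensors and actuators unchanged. The method therefore rests on the expectation that some finite $l$ is enough.

Schmuck and Raisch [5] proved that the approximation simulates the plant. They also proved that their relation is a bisimulation precisely if the plant is $l$-complete and states with a common recent past simulate each other; see also [6]. This leaves open which plants are $l$-complete, and what happens for all the others. The completeness results of Tarraf [7] and of Majumdar, Ozay and Schmuck [8] for related constructions assume that an exact finite state predictor or a suitable finite state abstraction exists. Liu [9] proved that grid abstractions are complete up to a small disturbance, and Saoud et al. [10] obtained a result of this type for monotone systems. Both refine a partition of the state space. The abstractions by mode sequences in [11] need no grid, but they require incremental stability and are only approximately bisimilar to the plant.

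Section II fixes the notation, and Section III introduces convex state machines. In Section IV we prove our main result, which identifies $l$-completeness with robust convex realizability, and apply it to controller synthesis. Section V treats nonlinear plants which forget exponentially.

Our results extend this work in three ways: (i) for bounded convex plants, a sufficient $l$ follows from the robustness margin alone, without stability or observability and independently of the dimension, (ii) the $l$-completeness condition of [5] is characterized, including the exact value of $l$, and (iii) for disturbance-free, exponentially forgetting plants with generic thresholds, regular safety specifications need no margin at all.

## II. Preliminaries

Let $\Gamma$ be a finite set with $|\Gamma|\ge2$. We write $\Gamma^*$ for the finite strings over $\Gamma$, $\lambda$ for the empty string, and $\gamma|_{[i,j]}$ for the string $\gamma(i)\cdots\gamma(j)$, which we call a *factor* of $\gamma$. A *behavior* is a nonempty set $\mathcal B\subseteq\Gamma^{\mathbb N_0}$. A *domino* of $\mathcal B$ is a factor of length $l+1$ of a signal in $\mathcal B$. It is *initial* if it is a prefix of such a signal. Following [4], [5], the *strongest asynchronous $l$-complete approximation* of $\mathcal B$ is

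$$
\mathcal B^{l\uparrow}:=\{\gamma \mid \gamma|_{[0,l]}\text{ is an initial domino, and }\gamma|_{[k,k+l]}\text{ is a domino for all }k\in\mathbb N_0\}.
$$

We have $\mathcal B\subseteq\mathcal B^{(l+1)\uparrow}\subseteq\mathcal B^{l\uparrow}$, and $\mathcal B^{l\uparrow}$ is monotone in $\mathcal B$. We call $\mathcal B$ *$l$-complete* if $\mathcal B=\mathcal B^{l\uparrow}$.

A *state machine* $P=(X,\Gamma,\delta,X_0)$ has transitions $\delta\subseteq X\times\Gamma\times X$ and initial states $\emptyset\ne X_0\subseteq X$. We put $\delta_\sigma:=\{(x,x')\mid(x,\sigma,x')\in\delta\}$. The labels of the infinite paths starting in $X_0$ form the set $\mathcal B(P)$.

The approximation $\mathcal B^{l\uparrow}$ is realized by the following deterministic machine $P_l$. It is the machine of [4], with a counter added to recognize the initial domino. Its state set is

$$
Z:=\{(k,\zeta)\mid 0\le k\le l+1,\ \zeta\in\Gamma^{\min(k,l)}\},\qquad |Z|\le3|\Gamma|^l,
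$$

and its initial state is $z_0:=(0,\lambda)$. A symbol $\sigma$ is enabled in $(k,\zeta)$ if $k\le l$ and $\zeta\sigma$ is a prefix of a signal in $\mathcal B$, or if $k=l+1$ and $\zeta\sigma$ is a domino. The transition increments $k$, up to $l+1$, and keeps the last $l$ symbols of $\zeta\sigma$. Consequently:

**(D)** Every path of $P_l$ with $l+1$ transitions is labeled by a domino, which is initial if the path starts in $z_0$.

A *plant* is a state machine over $\Gamma=U\times Y$ such that, for every state and every input $u$, some transition with a label $(u,y)$ leaves that state. A *controller* is a map $C:\Gamma^*\to U$. It is *finite state* if a finite Moore machine computes it. Let $\mathcal B_C$ be the set of signals $\gamma=(u,y)$ with $u(k)=C(\gamma|_{[0,k-1]})$ for all $k$. Then $C$ *enforces* a specification $\mathcal S\subseteq\Gamma^{\mathbb N_0}$ on $\mathcal B$ if $\mathcal B\cap\mathcal B_C\subseteq\mathcal S$. Enforcing $\mathcal S$ on $\mathcal B^{l\uparrow}$ implies enforcing it on $\mathcal B$.

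A *Büchi automaton* $\mathcal A$ is a finite state machine in which some transitions are marked as accepting. Its language $L(\mathcal A)$ consists of the labels of paths which start in an initial state and use infinitely many accepting transitions. Such languages are called *$\omega$-regular*. If all transitions are accepting, $L(\mathcal A)$ is a *regular safety specification*.

Every $\omega$-regular language is accepted by a deterministic parity automaton, and the winner of a finite parity game has a memoryless winning strategy [12]. Applied to the product of $P_l$ with such an automaton, this gives the following fact.

**(G)** Let $\mathcal B$ be the behavior of a plant, and let $\mathcal S$ be accepted by a deterministic parity automaton with $N$ states. If $\mathcal S$ can be enforced on $\mathcal B^{l\uparrow}$, then a controller with at most $3|\Gamma|^lN$ states does so.

## III. Convex State Machines

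**Definition 1.** A state machine $P=(X,\Gamma,\delta,X_0)$ is **convex** with **diameter bound** $D>0$ if $X$ is a convex subset of a real normed space, $\operatorname{diam}X\le D$, and every $\delta_\sigma$ is a convex subset of $X\times X$. For $\varepsilon\ge0$, the **perturbed machine** $P^\varepsilon=(X,\Gamma,\delta^\varepsilon,X_0)$ is given by

$$
\delta^\varepsilon_\sigma:=\{(x,x'')\in X\times X\mid\exists x'\,.\,(x,x')\in\delta_\sigma\ \wedge\ \|x''-x'\|\le\varepsilon\}.
$$

A **disturbance family** is a family $(Q_\rho)_{\rho\ge0}$ of convex plants with $\mathcal B(Q_\rho^\varepsilon)\subseteq\mathcal B(Q_{\rho+\varepsilon})$ for all $\rho,\varepsilon\ge0$. ◁

The normed space may have infinite dimension. If $P$ is a convex plant, then $Q_\rho:=P^\rho$ is a disturbance family.

**Example 1.** Consider a switched affine system, obtained for instance by time-triggered sampling,

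$$
x(k+1)=A_{u(k)}x(k)+b_{u(k)}+w(k),\qquad h(x(k+1))+v(k)\in R_{y(k)}.
$$

Here $h$ is linear, and the unmeasured disturbances $w,v$ range over nonempty convex sets $W,V$. The finitely many convex cells $R_y$ cover the output space and may overlap.

Let the operating region $X$ be a bounded polytope. If the next state violates the $i$-th inequality of $X$, the model emits an additional output $\bot_i$ and continues from an arbitrary state of $X$. Specifications forbid the symbols $\bot_i$, so a correct controller never has to observe them.

Every $\delta_\sigma$ is convex, whatever the matrices $A_u$ are. Let $\mathbb B$ be the closed unit ball. Replacing $W$ by $W+\rho\mathbb B$ and $V$ by $V+\rho h(\mathbb B)$ gives a disturbance family, because a jump $d$ of the new state is reproduced by the disturbances $w+d$ and $v-h(d)$. ◁

## IV. Relating a Convex Machine and its Approximation

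Each domino of a signal in $\mathcal B(P)^{l\uparrow}$ is explained by some path of $P$. The paths for overlapping dominos may be far apart, and without stability they need not approach each other. Convexity allows us to average them.

Let $\tilde{\mathcal B}^l(P)$ be the set of signals $\gamma$ for which every $\gamma|_{[j,j+l]}$ labels a path of $P$, starting in $X_0$ if $j=0$.

**Lemma 1.** If $P$ is convex with diameter bound $D$, then for all $l\in\mathbb N_0$

$$
\mathcal B(P)\subseteq\mathcal B(P)^{l\uparrow}\subseteq\tilde{\mathcal B}^l(P)\subseteq\mathcal B\big(P^{D/(l+1)}\big).\tag{1}
$$

*Proof.* Only the last inclusion needs an argument. Let $\gamma\in\tilde{\mathcal B}^l(P)$. For each $j\ge0$ pick a path $x_j(j),\dots,x_j(j+l+1)$ labeled by $\gamma|_{[j,j+l]}$, with $x_0(0)\in X_0$. For $j<0$ put $x_j:=x_0$. Then $(x_j(k),x_j(k+1))\in\delta_{\gamma(k)}$ whenever $k\ge0$ and $k-l\le j\le k$. Define

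$$
x(k):=\frac1{l+1}\sum_{j=k-l}^{k}x_j(k),\qquad x'(k):=\frac1{l+1}\sum_{j=k-l}^{k}x_j(k+1).
$$

We have $x(0)=x_0(0)\in X_0$, and $(x(k),x'(k))\in\delta_{\gamma(k)}$ by convexity. The sums for $x(k+1)$ and $x'(k)$ differ in one term only, so

$$
\|x(k+1)-x'(k)\|=\frac{\|x_{k+1}(k+1)-x_{k-l}(k+1)\|}{l+1}\le\frac D{l+1}.
$$

Hence $x$ is a path of $P^{D/(l+1)}$ labeled by $\gamma$. ∎

Conversely, every $l$-complete approximation is the behavior of a convex machine which is insensitive to small disturbances.

**Lemma 2.** For every behavior $\mathcal B$ and every $l\in\mathbb N_0$ there is a finite-dimensional convex machine $\hat P$ with diameter bound $1$ such that $\mathcal B(\hat P^\varepsilon)=\mathcal B^{l\uparrow}$ for all $\varepsilon\ge0$ with $l\varepsilon<1$.

*Proof.* See Appendix. ∎

**Definition 2.** The **memory span** $l^*(\mathcal B)$ is the least $l$ for which $\mathcal B$ is $l$-complete, or $\infty$ if there is none. The **convex margin** $r(\mathcal B)$ is the supremum of $\varepsilon/D$ over all convex machines $P$ with diameter bound $D$ and all $\varepsilon\ge0$ such that $\mathcal B(P)=\mathcal B(P^\varepsilon)=\mathcal B$. We put $\sup\emptyset:=0$. ◁

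As our main result, we show that these two quantities determine each other.

**Theorem 1.** Every behavior $\mathcal B$ satisfies

$$
r(\mathcal B)=\frac1{l^*(\mathcal B)},
$$

where $1/0=\infty$ and $1/\infty=0$. In particular, $\mathcal B$ is $l$-complete for some $l$ if and only if it is realized by a convex machine whose behavior is unchanged by sufficiently small disturbances.

*Proof.* Suppose $\mathcal B(P)=\mathcal B(P^\varepsilon)=\mathcal B$ and $\varepsilon/D\ge1/(l+1)$. Then (1) gives $\mathcal B^{l\uparrow}=\mathcal B$, so $l^*\le l$. This proves $r=0$ if $l^*=\infty$. If $1\le l^*<\infty$, taking $l=l^*-1$ proves $r\le1/l^*$. For finite $l^*$, Lemma 2 with $l=l^*$ gives $r\ge1/l^*$. ∎

The same two lemmas tell us when synthesis succeeds.

**Theorem 2.**

**(i)** Let $P$ be a convex plant with diameter bound $D$, let $\varepsilon>0$, and let $l+1\ge D/\varepsilon$. Every controller which enforces a specification $\mathcal S$ on $\mathcal B(P^\varepsilon)$ enforces $\mathcal S$ on $\mathcal B(P)^{l\uparrow}$. If such a controller exists and $\mathcal S$ is accepted by a deterministic parity automaton with $N$ states, then a controller with at most $3|\Gamma|^lN$ states enforces $\mathcal S$ on $\mathcal B(P)^{l\uparrow}$.

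**(ii)** Let $P$ be any plant. A controller enforces $\mathcal S$ on $\mathcal B(P)^{l\uparrow}$ for some $l$ if and only if it enforces $\mathcal S$ on $\mathcal B(\hat P^\varepsilon)$ for some $\varepsilon>0$ and some convex machine $\hat P$ with $\mathcal B(P)\subseteq\mathcal B(\hat P)$.

**(iii)** Let $(Q_\rho)$ be a disturbance family and $\mathcal B_\rho:=\mathcal B(Q_\rho)$. For all but countably many $\rho$, both of the following hold.

- Every $\omega$-regular specification which can be enforced on $\mathcal B_\rho$ can be enforced on $\mathcal B_\rho^{l\uparrow}$ for some $l$.
- If $\mathcal B_\rho$ is the behavior of some finite state machine, then $\mathcal B_\rho$ is $l$-complete for some $l$.

*Proof.* (i) From (1) and (G).

(ii) Necessity follows from Lemma 2. For sufficiency, (1) gives $\mathcal B(P)^{l\uparrow}\subseteq\mathcal B(\hat P)^{l\uparrow}\subseteq\mathcal B(\hat P^\varepsilon)$ for large $l$.

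(iii) The behaviors $\mathcal B_\rho$ increase with $\rho$. Hence the values of $\rho$ for which a given $\omega$-regular specification is enforceable form an interval. So do the values for which $\mathcal B_\rho$ equals a given finite state behavior. There are countably many such intervals, and we exclude their right endpoints. If a remaining $\rho$ lies in one of them, so does $\rho+\varepsilon$ for some $\varepsilon>0$. By (1), $\mathcal B_\rho\subseteq\mathcal B_\rho^{l\uparrow}\subseteq\mathcal B_{\rho+\varepsilon}$ for large $l$, which proves both statements. ∎

Thus, for all but countably many disturbance levels, the $l$-completeness condition of [5] is necessary for *any* finite state abstraction to have the same behavior as the plant.

Computing dominos requires knowledge of the reachable states. Working with $\tilde{\mathcal B}^l(P)$ avoids this.

**Corollary 1.** In Example 1, fix $U$, the number of cells, and an $\omega$-regular specification $\mathcal S$ which forbids the symbols $\bot_i$. Let all data be rational and all sets be given by linear inequalities. Given a diameter bound $D$ and $\varepsilon>0$, one can either compute a finite state controller enforcing $\mathcal S$ on $\mathcal B(P)$, or establish that no controller enforces $\mathcal S$ on $\mathcal B(P^\varepsilon)$. The running time is $2^{O(D/\varepsilon)}$ times a polynomial in the size of the data, including the state dimension.

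*Proof.* Take $l=\lceil D/\varepsilon\rceil-1$ and build $P_l$ with path labels in place of dominos, so that it realizes $\tilde{\mathcal B}^l(P)$. A play is lost at the first $\bot_i$. Hence only strings of length at most $l+1$ with no such symbol before their last position must be tested. Each test is a linear feasibility problem. The resulting parity game has a fixed number of priorities and is solved in time polynomial in its size [12]. By (1), either outcome gives a correct answer. ∎

**Example 2.** The constant in (1) is optimal. Let $X=[0,1]$ and $X_0=\{0\}$. Let the symbol $a$ add $1/(l+1)$ to the state whenever the result lies in $X$, and let $b$ reset the state to $0$. Then $aaa\ldots$ belongs to $\mathcal B(P)^{l\uparrow}$, but not to $\mathcal B(P^\varepsilon)$ for any $\varepsilon<1/(l+1)$.

The controller size in Theorem 2 (i) must also be exponential in $D/\varepsilon$. Let $X=[0,1]^n$ with the maximum norm, $X_0=\{0\}$ and $U=\{0,1\}$. The plant chooses a bit $b$ and moves from $x$ to $(b,x_1,\dots,x_{n-1})$. It outputs $(b,c)$, where $c=1$ if $x_n\ge1/2$ and $c=0$ otherwise. The specification is $u(k)=c(k)$ for all $k$.

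For $\varepsilon=1/(3n)$, the perturbed plant still satisfies $c(k)=b(k-n)$, where $b(k):=0$ for $k<0$. The specification is therefore enforceable on $\mathcal B(P^\varepsilon)$. Any controller for $P$ must distinguish all values of the last $n$ bits, so it needs $2^n=2^{D/(3\varepsilon)}$ states. ◁

**Remark 1.** Convexity cannot be dropped from Lemma 1. A machine with $X=\{0,1\}\subset\mathbb R$ is unaffected by disturbances smaller than $1$. It can require an even number of $a$'s between any two consecutive $b$'s, and this behavior is not $l$-complete for any $l$. ◁

**Remark 2.** Averaging overlapping finite-horizon solutions is known in online convex optimization as averaging fixed horizon control [13]. Theorem 1 is related to results showing that stochastic noise restricts analog computation to regular languages [14] and, for noise such as Gaussian noise, to a proper subclass of them [15]. Here the disturbance is bounded and adversarial, and the restriction to $l$-complete behaviors comes from convexity. In comparison with [9], no grid with on the order of $(D/\varepsilon)^n$ cells is needed, and output feedback requires no subset construction. ◁

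## V. Exponentially Forgetting Plants

We now drop both convexity and the robustness margin, and assume stability and the absence of disturbances instead.

**Definition 3.** Let $f:X\times U\to X$, $h_1,\dots,h_m:X\times U\to\mathbb R$ and $\theta\in\mathbb R^m$. The associated **threshold plant** has outputs $Y=\{0,1\}^m$, an arbitrary nonempty initial set $X_0\subseteq X$, and dynamics

$$
x(k+1)=f(x(k),u(k)),\qquad y_i(k)=1\ \Leftrightarrow\ h_i(x(k),u(k))\ge\theta_i .
$$

For a nonempty input string $w=u(0)\cdots u(n-1)$, let $\mathcal I_i(w)$ be the smallest closed interval containing $h_i(x(n-1),u(n-1))$ for all $x(0)\in X$. The plant **forgets exponentially** if there are $K>0$ and $\alpha\in(0,1)$ such that every $\mathcal I_i(w)$ has length at most $K\alpha^{|w|}$. The string $w$ is **ambiguous** if $\theta_i\in\mathcal I_i(w)$ for some $i$. ◁

The plant forgets exponentially if, for instance, $X$ is a bounded metric space, the maps $f(\cdot,u)$ are contractions, and the maps $h_i(\cdot,u)$ are Lipschitz.

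Two observations will be used repeatedly. Nonempty suffixes of ambiguous strings are ambiguous, since $\mathcal I_i(vw)\subseteq\mathcal I_i(w)$. If $w$ is not ambiguous, then all paths with input string $w$ end with the same output symbol.

Enforceability is in general not monotone in $\theta$, so the proof of Theorem 2 (iii) is not available. Moreover, a controller may steer arbitrarily close to a threshold, so arbitrarily long ambiguous strings can exist for a whole interval of thresholds. The next lemma shows that, for most thresholds, no stationary input process can produce them too often.

**Lemma 3.** For an exponentially forgetting threshold plant there are sets $E_i\subseteq\mathbb R$ of Hausdorff dimension zero, depending only on $f$ and $h_i$, with the following property. Let $\theta_i\notin E_i$ for all $i$, and let $(u(k))_{k\in\mathbb Z}$ be any stationary $U$-valued random process. Then, almost surely, there is $M\ge1$ such that none of the strings $u|_{[-M,t]}$, $t\ge0$, is ambiguous.

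*Proof.* See Appendix. ∎

The sets $E_i$ do not depend on the process. This is essential, because the controller is chosen with knowledge of $\theta$.

**Definition 4.** A controller $C$ enforces the language of a Büchi automaton $\mathcal A$ on $\mathcal B$ **at a positive rate** if there is an integer $N\ge1$ with the following property. Every $\gamma\in\mathcal B\cap\mathcal B_C$ labels a path of $\mathcal A$ from an initial state whose first $Nk$ transitions include at least $k$ accepting ones, for all $k$. ◁

If all transitions are accepting, this is the same as enforcing $L(\mathcal A)$. The memory of $C$ is not restricted.

**Lemma 4.** Given the premises of Lemma 3, let $\mathcal B$ be the behavior of the plant. If some controller enforces $L(\mathcal A)$ on $\mathcal B$ at a positive rate, then there are $l$ and a finite state controller $C'$ such that

$$
\mathcal B^{l\uparrow}\cap\mathcal B_{C'}=\mathcal B\cap\mathcal B_{C'}\subseteq L(\mathcal A),\tag{2}
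$$

and this closed loop consists of finitely many eventually periodic signals.

*Proof.* See Appendix. ∎

**Theorem 3.** Let $\mathcal B$ be the behavior of an exponentially forgetting threshold plant, and let each $\theta_i$ lie outside the zero-dimensional set $E_i$ of Lemma 3. For every Büchi automaton $\mathcal A$, the following are equivalent.

**(i)** Some controller enforces $L(\mathcal A)$ on $\mathcal B$ at a positive rate.

**(ii)** There are $l$ and a finite state controller $C'$ satisfying (2).

**(iii)** $L(\mathcal A)$ can be enforced on $\mathcal B^{l\uparrow}$ for some $l$.

**(iv)** Some finite state controller enforces $L(\mathcal A)$ on $\mathcal B$.

In particular, a regular safety specification can be enforced on $\mathcal B$ if and only if it can be enforced on some $\mathcal B^{l\uparrow}$.

*Proof.* Lemma 4 gives (i)⇒(ii). The implication (ii)⇒(iii) is immediate, and (G) gives (iii)⇒(iv).

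Now let $C$ be as in (iv). Then $\mathcal B_C$ is a regular safety specification enforced by $C$. Applying Lemma 4 to it gives a controller whose closed loop consists of finitely many eventually periodic signals in $\mathcal B\cap\mathcal B_C\subseteq L(\mathcal A)$. Each of these signals has an eventually periodic accepting path in $\mathcal A$, which proves (i). ∎

The next two examples show that neither the exceptional thresholds nor the rate condition can be removed.

**Example 3.** Let $X=[0,1]$, $X_0=\{1/2\}$, $U=\{0,1\}$, $f(x,u)=(x+u)/2$ and $h(x,u)=x$. The reachable states are dense, so different $\theta\in(0,1)$ give different behaviors. Hence, for all but countably many of these $\theta$, no exact finite state abstraction exists. Theorem 3 applies nevertheless.

Now require $u(k)=1-y(k)$ for all $k$. This safety specification is always enforceable, since the controller can compute the state. It forces $t=2x-\theta$ to follow the contracted rotation $t\mapsto t/2+1-\theta/2 \pmod 1$. The frequency of the input $0$ is the rotation number of this map, which is irrational for uncountably many $\theta$ [18]. A correct finite state controller would read only $(u,1-u)$ and would therefore produce eventually periodic inputs. Thus these thresholds are exceptional. ◁

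**Example 4.** Let $U=\{0,\dots,7,\#\}$, $X=[0,1]^4\times[-1,2]$ and $X_0=\{(0,1,1,1,0)\}$. For a digit $d$ and for the input $\#$, put

$$
\begin{aligned}
f(x,d)&=\big(\tfrac{x_1+d}8,\ \tfrac{x_2}4,\ \tfrac{x_3}2,\ \tfrac{x_4}2,\ 0\big),& h(x,d)&=x_5,\\
f(x,\#)&=(0,\ 1,\ x_4,\ 1,\ x_1+x_3-x_2),& h(x,\#)&=x_1 .
\end{aligned}
$$

After $n$ common inputs, two states differ by at most $8\cdot2^{-n}$ in each coordinate, so the plant forgets exponentially. Require that $\#$ occurs infinitely often, always has output $0$, and is always followed by a digit with output $1$.

Suppose $\#$ closes a block of $n$ digits and the previous block had $n'$ digits, with $n'=0$ for the first block. At this moment $x_1$ can be any multiple of $8^{-n}$ in $[0,1)$, and the specification demands

$$
x_1<\theta\le x_1+2^{-n-n'}-4^{-n}.
$$

For every $\theta\in(0,1]$, this can be met if and only if $n>n'$. The specification is therefore enforceable, but only with blocks of unbounded length. Within a block all outputs after the first are $0$. A finite state controller which produces a long enough block thus enters a cycle and never closes the block. By (G), synthesis fails for every $l$ and every $\theta\in(0,1]$. ◁

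**Remark 3.** The closest earlier results to Theorem 3 concern piecewise contractions, which correspond to a fixed feedback law. Asymptotic periodicity for almost all parameters was proved on intervals in [16], and for regular orbits of piecewise affine maps in higher dimension in [17]. The criterion in [17] requires that the number of itineraries grows subexponentially. In a synthesis problem this number may grow exponentially, and Lemma 3 takes the place of that hypothesis. Its proof uses an entropy decrement over scales, in the spirit of Tao [19]. The step from recurrence to a periodic signal in Lemma 4 follows the pattern of Katok's closing lemma [20]. ◁

## VI. Conclusion

We have shown that $l$-complete behaviors are exactly the robust behaviors of bounded convex machines, with memory span and margin reciprocal to each other. For a bounded convex plant, choosing $l+1\ge D/\varepsilon$ therefore retains every controller which tolerates an additional disturbance $\varepsilon$. For disturbance-free, exponentially forgetting plants with generic thresholds, increasing $l$ solves every solvable regular safety problem, and every $\omega$-regular problem which a finite state controller can solve. The latter result gives no bound on $l$. Nonconvex plants with disturbances are covered only through their convex models, as in Theorem 2 (ii).

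## Appendix

### Proof of Lemma 2

**1) Construct $\hat P$.** Let $X$ be the set of probability vectors on the state set $Z$ of $P_l$, with unit vectors $e_z$. Use the total variation norm $\|x\|=\frac12\sum_z|x_z|$, so that $\operatorname{diam}X=1$. Put $X_0:=\{e_{z_0}\}$ and

$$
\delta_\sigma:=\operatorname{conv}\{(e_z,e_{z'})\mid(z,\sigma,z')\text{ is a transition of }P_l\}.
$$

Paths of $P_l$ give paths of $\hat P$. Hence $\mathcal B^{l\uparrow}\subseteq\mathcal B(\hat P^\varepsilon)$.

**2) Show the reverse inclusion.** Let $\gamma$ label a path $x$ of $\hat P^\varepsilon$ starting in $e_{z_0}$.

- For each $k$ there is a probability distribution $\pi_k$ on the $\gamma(k)$-transitions of $P_l$ whose source marginal is $x(k)$ and whose target marginal $x'(k)$ satisfies $\|x(k+1)-x'(k)\|\le\varepsilon$.
- Two distributions at total variation distance at most $\varepsilon$ have a coupling in which they differ with probability at most $\varepsilon$. Fix such a coupling of $x'(k)$ and $x(k+1)$ for each $k$.
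- Fix $j$ and draw a transition $\tau_j$ from $\pi_j$. Given the target of $\tau_k$, draw a state from the coupling, and then draw $\tau_{k+1}$ from $\pi_{k+1}$ conditioned on having this source. Inductively, $\tau_k$ has law $\pi_k$.
- Each of the $l$ junctions in $\tau_j,\dots,\tau_{j+l}$ fails to match with probability at most $\varepsilon$. These transitions therefore form a path with probability at least $1-l\varepsilon>0$. For $j=0$ this path starts in $z_0$.

By (D), $\gamma\in\mathcal B^{l\uparrow}$. ∎

### Proof of Lemma 3

In steps 1 to 4 we fix a sensor and omit its index. Logarithms are to base $2$, and $\mathrm H$ and $\mathrm I$ denote Shannon entropy and mutual information.

**1) Define $E$.** Let $n_j:=2^j$ and $V_j:=u|_{[0,2n_j-1]}$. For a stationary law $\mu$ on $U^{\mathbb Z}$, let $p_j(\mu,\theta)$ be the probability that $V_j$ has a factor $w$ of length $n_j$ with $\theta\in\mathcal I(w)$. Put

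$$
S_J(\theta):=\sup_\mu\sum_{j=0}^Jp_j(\mu,\theta),\qquad E:=\{\theta\mid\sup_JS_J(\theta)=\infty\}.
$$

The intervals $\mathcal I(w)$ with $|w|\le n_J$ generate a finite Borel partition of $\mathbb R$. On each of its cells, all functions $p_j(\mu,\cdot)$ with $j\le J$ are constant. Hence $S_J$ and $E$ are Borel.

**2) Draw a random threshold.** Assume that $E$ has positive Hausdorff dimension. Then so does its intersection with $[a,a+1)$ for some integer $a$. By Frostman's lemma [21, Thm. 8.8], this intersection carries a probability measure $\nu$ with $\nu(A)\le K_1|A|^s$ for all intervals $A$, where $K_1,s>0$ are constants. Put $c:=\frac s2\log\frac1\alpha$, and choose integers $b,d\ge1$ with

$$
2^{-b}\le\alpha,\qquad b\,2^{-d}\le c/2 .
$$

Fix $J$. Choose stationary laws $\mu_\theta$, constant on the cells from step 1, with $\sum_{j\le J}p_j(\mu_\theta,\theta)\ge S_J(\theta)-1$. Draw $\Theta$ from $\nu$ and then $u$ from $\mu_\Theta$, and call the joint law $\mathbb P$.

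Let $\Theta_j$ be the half-open dyadic interval of length $2^{-bn_j}$ containing $\Theta$. It takes at most $2^{bn_j}$ values. Put $\bar p_j:=\int p_j(\mu_\theta,\theta)\,d\nu(\theta)$.

**3) Show that ambiguous factors reveal information about $\Theta$.** For $v\in U^{2n_j}$, let $N_j(v)$ be the union of the dyadic intervals of length $2^{-bn_j}$ which meet $\mathcal I(w)$ for some factor $w$ of $v$ of length $n_j$. This set is covered by $n_j+1$ intervals of length at most $(K+2)\alpha^{n_j}$. With $K_2:=K_1(K+2)^s$ we get

$$
\nu(N_j(v))\le K_2(n_j+1)\,2^{-2cn_j}.
$$

The event $F_j:=\{\Theta_j\subseteq N_j(V_j)\}$ satisfies $\mathbb P(F_j)\ge\bar p_j$.

For $j\ge d$, let $\mathbb Q$ be the law of $(\Theta_{j-d},\Theta_j,V_j)$ under which $\Theta_j$ and $V_j$ are conditionally independent given $\Theta_{j-d}$, while the pairs $(\Theta_{j-d},\Theta_j)$ and $(\Theta_{j-d},V_j)$ keep their laws under $\mathbb P$. Summing over the values $A$ of $\Theta_{j-d}$ with $\nu(A)>0$ gives

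$$
\mathbb Q(F_j)=\sum_A\sum_v\mathbb P(V_j=v\mid\Theta_{j-d}=A)\,\nu(A\cap N_j(v))\le2^{bn_{j-d}}K_2(n_j+1)\,2^{-2cn_j}.
$$

Since $bn_{j-d}\le cn_j/2$, there is $j_0\ge d$, independent of $J$, such that $\mathbb Q(F_j)\le2^{-cn_j}$ for all $j\ge j_0$.

The conditional mutual information $\mathrm I(V_j;\Theta_j\mid\Theta_{j-d})$ is the relative entropy of the true law of the triple with respect to $\mathbb Q$. The data processing inequality, applied to the indicator of $F_j$, gives for $j\ge j_0$

$$
\mathrm I(V_j;\Theta_j\mid\Theta_{j-d})\ \ge\ \mathbb P(F_j)\log\frac1{\mathbb Q(F_j)}-1\ \ge\ c\,n_j\bar p_j-1.\tag{3}
$$

**4) Show that $E$ has dimension zero.** Put $\eta_j:=\mathrm H(V_j\mid\Theta_j)/(2n_j)\in[0,\log|U|]$. Conditioned on $\Theta_{j-d}$, the process $u$ is still stationary. Splitting $V_j$ into $2^d$ blocks therefore gives

$$
\mathrm H(V_j\mid\Theta_{j-d})\le2^d\,\mathrm H(V_{j-d}\mid\Theta_{j-d})=2n_j\,\eta_{j-d}.
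$$

As $\Theta_j$ determines $\Theta_{j-d}$, the left side of (3) equals $\mathrm H(V_j\mid\Theta_{j-d})-\mathrm H(V_j\mid\Theta_j)$. Hence

$$
\frac c2\,\bar p_j\le\eta_{j-d}-\eta_j+\frac1{2n_j}\qquad(j\ge j_0).
$$

Summing over $j_0\le j\le J$, the entropy terms telescope to at most $d\log|U|$. Using $\bar p_j\le1$ for $j<j_0$, we obtain

$$
\int S_J\,d\nu\le1+j_0+\frac2c\,(d\log|U|+1).
$$

This bound does not depend on $J$. By monotone convergence, $\nu(E)=0$, a contradiction.

**5) Show that $M$ exists.** Let $\theta_i\notin E_i$ for all $i$, and let $u$ be stationary. Let $q_j$ be the probability that $V_j$ has an ambiguous factor of length $n_j$. By the definition of the sets $E_i$, we have $\sum_jq_j<\infty$.

- If $u|_{[0,t]}$ is ambiguous and $n_j\le t+1<2n_j$, then its suffix of length $n_j$ is an ambiguous factor of $V_j$. By the Borel–Cantelli lemma, almost surely only finitely many of the strings $u|_{[0,t]}$ are ambiguous.
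- For fixed $t$, the string $u|_{[t-n_j+1,t]}$ is ambiguous with probability at most $q_j$, which tends to $0$. So, almost surely, every $t\ge0$ has an $M_t\ge1$ for which $u|_{[-M_t,t]}$ is not ambiguous.

Choose $M\ge1$ at least as large as $M_t$ for the finitely many $t$ from the first item. Extending an unambiguous string to the left keeps it unambiguous, so $M$ has the required property. ∎

### Proof of Lemma 4

Let $C$ and $N$ be as in Definition 4, and let $\mathcal T$ be the tree of prefixes of signals in $\mathcal B\cap\mathcal B_C$. A *branch* is a signal all of whose prefixes lie in $\mathcal T$. In steps 1 to 3 we fix a branch $\gamma$.

**1) Construct a stationary process.** By König's lemma, $\gamma$ labels a path $\tau(0),\tau(1),\ldots$ of transitions of $\mathcal A$ which starts in an initial state and satisfies the rate bound of Definition 4.

Extend $\tau$ arbitrarily to negative times. Average the point masses at its first $n$ shifts, and take a weak limit point as $n\to\infty$. This is the law of a stationary process $(\omega(k))_{k\in\mathbb Z}$ of transitions. The transition $\omega(0)$ is accepting with probability at least $1/N$. Almost surely, every factor of $\omega$ is a factor of the original path $\tau$. The inputs in the labels of $\omega$ form a stationary process $u$.

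**2) Construct a loop.** By Lemma 3 and countable additivity, there are $M\ge1$ and a string $s$ of $M$ transitions for which the following event has positive probability:

$$
\omega|_{[-M,-1]}=s,\quad\omega(0)\text{ is accepting},\quad\text{no }u|_{[-M,t]}\text{ with }t\ge0\text{ is ambiguous}.
$$

By Poincaré recurrence, we can fix a realization $\omega$ in this event and $p\ge1$ such that $\omega|_{[p-M,p-1]}=s$ and all factors of $\omega$ are factors of $\tau$.

Put $r:=\omega|_{[0,p-1]}$. Then $sr$ is a path of $\mathcal A$ which ends with $s$. Choose a prefix $\tau'$ of $\tau$ ending with $s$. Every $\tau'r^j$ ends with $s$, so $\tau'rrr\ldots$ is an accepting path. Let $\pi$ and $\kappa$ be the labels of $\tau'$ and $r$. Then $\gamma_\pi:=\pi\kappa\kappa\kappa\ldots\in L(\mathcal A)$.

**3) Show that the outputs along the loop are forced.** Let $l\ge M+p$, and let $\gamma'\in\mathcal B^{l\uparrow}$ begin with $\pi$ and have the same inputs as $\gamma_\pi$. We claim that $\gamma'=\gamma_\pi$.

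Consider the time $|\pi|+jp+t$, where $j\ge0$ and $0\le t<p$. The factor of $\gamma'$ of length $M+t+1$ ending at this time has the input string $u|_{[-M,t]}$. It is part of a domino, so it labels a path of the plant. The label of $\omega|_{[-M,t]}$ is a factor of $\gamma$, so it also labels a path of the plant, with the same inputs. This input string is not ambiguous, and hence the two paths end with the same output. This proves the claim.

**4) Construct $C'$.** Call a string $\pi\in\mathcal T$ obtained in this way an *exit*, and fix one choice of $\kappa$, $M$ and $p$ for each exit. Every branch has an exit as a prefix. By König's lemma, only finitely many strings of $\mathcal T$ have no exit as a prefix. In particular, there are finitely many prefix-minimal exits.

Let $C'$ follow $C$ on $\mathcal T$ until the first exit is reached, and from then on repeat the inputs of the associated $\kappa$. If $\mathcal T$ is left before an exit is reached, let $C'$ apply a fixed input. This controller is finite state. Choose $l$ at least as large as $|\pi|$ and $M+p$ for all minimal exits.

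**5) Show (2).** Let $\gamma'\in\mathcal B^{l\uparrow}\cap\mathcal B_{C'}$. Its first $l+1$ symbols label a path of the plant from $X_0$. Any prefix of this string along which $C$ has been followed lies in $\mathcal T$, because the plant can be continued under $C$. Every string of length $l$ in $\mathcal T$ has a minimal exit as a prefix. Thus $\gamma'$ reaches a minimal exit $\pi$, and $\gamma'=\gamma_\pi$ by step 3.

Conversely, every minimal exit $\pi$ labels a path from $X_0$ which can be continued under $C'$. This gives a signal in $\mathcal B\cap\mathcal B_{C'}$, which equals $\gamma_\pi$ by step 3. Both closed loops in (2) therefore equal the finite set of signals $\gamma_\pi$ with $\pi$ a minimal exit, and this set is contained in $L(\mathcal A)$. ∎
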